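# First-Come Weighting: minimax policy learning from adaptively logged data without overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce First-Come Weighting (FCW), a method that learns a policy from the log of an arbitrary adaptive contextual bandit algorithm, with no model for the rewards. The logging policies may be deterministic. FCW competes with every policy in a given class that is covered by their *average*. Strehl et al. (2010) proved such a guarantee for logging policies fixed in advance, and left the adaptive case open.

We also determine the minimax rates, for Vapnik–Chervonenkis classes and for classes with polynomial entropy. Adaptive logging does not change the rate when the importance weights are bounded. When only their second moment is bounded, it slows the rate from $n^{-1/2}$ to $n^{-1/3}$, even for a class of two policies.

## 1 Introduction

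In offline policy learning, a learner receives a log of contexts, actions and rewards, and must return a policy whose value is close to that of a comparator in a class $\Pi$. The log is often produced by a system that was itself learning, so the policy in force at round $t$ depends on the earlier rows. Many such systems, including greedy and upper confidence bound algorithms, do not randomize.

Without a reward model, the usual tool is to divide each reward by the probability with which its action was chosen. This requires the comparator's action to have positive probability at every round, which a deterministic logger rarely provides. Yet a logger that changes over time may try every action of interest in every region of the context space. The natural requirement is therefore that the average of the logging policies covers the comparator. It was not known whether this suffices when the logger is adaptive.

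We show that it does, and we find the price of adaptivity. Suppose that the ratio of the comparator to the average logging policy has $L_q$ norm at most $C$ under the comparator. The case $q=1$ is the usual second moment condition on importance weights, and $q=\infty$ is single-policy concentrability. Table 1 gives the resulting sample complexities.

| Policy class | Logging fixed in advance | Adaptive logging |
|---|---|---|
| $2^d$ policies, $q\ge1$ | $Cd\,\epsilon^{-2}$ | $Cd\,\epsilon^{-2-1/q}$ |
| Bracketing entropy of exponent $p$ | $C\,\epsilon^{-\max(2,\,1+p+1/q)}$ | $C\,\epsilon^{-\max(2,\,1+p)-1/q}$ |

*Table 1: Worst-case number of rounds needed for regret $\epsilon$, up to constants. The top left entry is known. The second row excludes the exponents at which the two arguments of the maximum coincide.*

### 1.1 Previous work

**Coverage by the average policy.** Langford et al. (2008) and Strehl et al. (2010) observed that variation over time can replace randomization. The latter authors divide by a thresholded estimate of the average logging policy. Their analysis requires logging policies that do not depend on the logged data, and they left open how to remove this restriction. The same weighting is used for several fixed loggers (Agarwal et al., 2017). Zhang and van der Laan (2025) use the average design in adaptive experiments, and obtain asymptotic results when that average stabilizes.

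**Adaptively collected data.** Hadad et al. (2021) stabilize importance weighted estimators with predictable weights. Bibaut et al. (2021) and Zhan et al. (2024) prove regret bounds when all propensities obey a lower bound at each round. Jin et al. (2025) need such a bound only for the optimal action, for deterministic classes of finite Natarajan dimension. Girard et al. (2025) give variance-adaptive bounds under entropy conditions. All these guarantees involve the inverse propensities of the individual rounds. Linear reward models avoid propensities (Jin et al., 2021), but there adaptivity carries a cost that grows with the dimension (Lattimore, 2023).

**Pessimism with one fixed logger.** Swaminathan and Joachims (2015), Gabbianelli et al. (2024) and Sakhi et al. (2024) develop pessimistic importance weighting, with guarantees based on a single cover, a finite class or a PAC-Bayes prior. Wan et al. (2026) extend the approach to general risk functionals.

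### 1.2 Our contributions

**Primary contribution.** We prove a regret bound for every policy class and every adaptive logger (Theorem 1). The logger enters the bound only through the mass of the comparator that its realized average leaves uncovered. The proof rests on an identity: up to a constant factor, the error of our estimator is a conditional expectation of the error of a Poisson sample whose law does not involve the logger (Theorem 2).

**Comparison to previous work.** Theorem 1 needs no randomization, no per-round overlap and no convergence of the logger. It allows randomized and nonparametric classes. Under per-round overlap it recovers the known rates without knowing the propensity bounds (Section 4.1).

**Secondary contributions.** We prove matching lower bounds, and we determine the nonparametric rates for fixed loggers (Theorems 3 and 4).

Several ingredients have precedents. Our weights resemble the acceptance probabilities of greedy rejection sampling (Harsha et al., 2010) and the predictable weights of online debiasing (Deshpande et al., 2018). Stacking successive densities under one Poisson process is the idea of soft local times (Popov and Teixeira, 2015). We combine it with Le Cam's Poissonization argument (see van der Vaart and Wellner, 1996, Section 3.6). We chain through lower brackets as in Bibaut et al. (2020), so that each link is controlled by the importance ratio of its own policy. Our lower bound hides information in many small cells, as do Robins and Ritov (1997).

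### 1.3 Setting

Contexts have law $P$ on a standard Borel space, and actions lie in $\{0,\dots,K-1\}$, with $K\ge2$. We write $z=(x,a)$ and let $\nu$ be the product of $P$ with counting measure. Rewards lie in $[0,1]$, with conditional law $Q(dy\mid z)$ and mean $r(z)$. A policy is a measurable function $\pi\ge0$ with $\sum_a\pi(x,a)=1$. For any integrable $g\ge0$, and in particular for a policy, the value is $V(g)=\int gr\,d\nu$. We take $\Pi$ countable to keep suprema measurable.

Let $(F_t)$ be a filtration to which the data are adapted. At round $t\le n$, the logger selects an $F_{t-1}$-measurable policy $\mu_t$. Given $F_{t-1}$, the observation $(Z_t,Y_t)$, with $Z_t=(X_t,A_t)$, has law $\mu_t(z)\nu(dz)Q(dy\mid z)$. The learner sees $(Z_t,Y_t,\mu_t)_{t\le n}$. It need not know the rule that produced the $\mu_t$. The logger is *fixed* if the sequence $(\mu_t)$ is nonrandom.

Set
$$S_t=\sum_{s\le t}\mu_s,\qquad \bar\mu=S_n/n,\qquad w_\pi=\pi/\bar\mu,$$
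with $0/0=0$. We measure coverage by the random quantities
$$U_\pi(M)=\int(\pi-M\bar\mu)_+\,d\nu,\qquad C_q(\pi)=\Big(\int w_\pi^q\,\pi\,d\nu\Big)^{1/q},$$
where $M,q>0$. We let $C_\infty(\pi)$ be the essential supremum of $w_\pi$ under $\pi\,d\nu$. By Markov's inequality,
$$U_\pi(M)\le (C_q(\pi)/M)^q,\qquad\text{and}\qquad U_\pi(M)=0\ \text{ if } M\ge C_\infty(\pi).\tag{1}$$

## 2 First-Come Weighting

The obvious estimator, $n^{-1}\sum_t w_\pi(Z_t)Y_t$, fails under adaptive logging. Let $P$ be nonatomic, let $K=2$, and let all rewards be fair coins. Suppose that the logger plays uniformly, except that it plays action 1 at any context where it has already received reward 1. Then $\bar\mu=1/2$ almost everywhere, but $\bar\mu(X_t,1)=1-t/(2n)$ whenever $Y_t=1$. For the policy that always plays 1, the estimator converges to $(\log 2)/2$ instead of $1/2$. Clipping the weights only lowers it further.

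The trouble is that $\bar\mu$ depends on the future. We instead fix a budget $L>0$ and give each pair $z$ a quota $L\pi(z)$. An observation at $z$ counts only while the cumulative propensity of $z$ is below its quota:
$$\widehat V_L(\pi)=\frac1L\sum_{t=1}^n\beta_tY_t,\qquad \beta_t=\min\left\{1,\frac{\big(L\pi(Z_t)-S_{t-1}(Z_t)\big)_+}{\mu_t(Z_t)}\right\}.$$
The conditional means telescope, since
$$E[\beta_tY_t\mid F_{t-1}]=\int r\,\big\{\min(L\pi,S_t)-\min(L\pi,S_{t-1})\big\}\,d\nu .$$
Thus $\widehat V_L(\pi)$ estimates $V_L(\pi)=\int r\min(\pi,S_n/L)\,d\nu$, which satisfies
$$V(\pi)-U_\pi(n/L)\le V_L(\pi)\le V(\pi).\tag{2}$$

To measure the size of $\Pi$, let $\eta$ be a Poisson process of triples $(z,y,u)$, with $u>0$ and intensity
$$\Lambda=\nu(dz)\,Q(dy\mid z)\,du.$$
For each $\pi$, the points with $u\le L\pi(z)$ form an i.i.d. on-policy sample whose size is Poisson with mean $L$. Define
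$$V_L^\eta(\pi)=\frac1L\sum_{(z,y,u)\in\eta}y\,\mathbf 1\{u\le L\pi(z)\},\qquad \rho(L)=E\sup_{\pi\in\Pi}\big|V^\eta_L(\pi)-V(\pi)\big|.$$
The function $\rho$ does not depend on the logger.

> **Algorithm 1 (FCW).**
>
> **Inputs:** the class $\Pi$, a level $\delta\in(0,1/2]$, a bound $\bar\rho\ge\rho$.
>
> 1. For $j=0,\dots,\lfloor\log_2n\rfloor$, set $L_j=n2^{-j}$, $x_j=\log\{(j+1)(j+2)/\delta\}$ and
> $$b_j=4\bar\rho(L_j)+9\sqrt{x_j/L_j}+108\,x_j/L_j.$$
> 2. Find $(\hat\pi,\hat\jmath)$ that maximizes $\widehat V_{L_j}(\pi)-b_j$ to within $1/n$. Return $\hat\pi$.

### 2.1 Regret analysis

**Theorem 1 (Regret of FCW).** *For every logger, with probability at least $1-\delta$, for all $\pi\in\Pi$ and all $j$,*
$$V(\pi)-V(\hat\pi)\le U_\pi(2^j)+2b_j+1/n.$$
*Moreover, if $\hat\pi_M$ maximizes $\widehat V_{n/M}$ to within $1/n$ for a given $M>0$, then for all $\pi\in\Pi$,*
$$E[V(\pi)-V(\hat\pi_M)]\le E[U_\pi(M)]+4\rho(n/M)+1/n.$$

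The proof, in Appendix B, combines (2) with the following identity.

**Theorem 2 (Poisson representation).** *For every logger, an extension of the probability space carries a Poisson process $\eta$ of intensity $\Lambda$ such that, for every $L>0$ and every policy $\pi$, almost surely,*
$$\widehat V_L(\pi)-V_L(\pi)=\frac{e}{e-1}\,E\big[V_L^\eta(\pi)-V(\pi)\mid F_n\big].$$

By Jensen's inequality, maximal inequalities for independent data then apply to the adaptive log. No sequential complexity measure is needed. For nonparametric classes we use the following condition.

**Assumption 1 (Entropy).** There are $c_0\ge1$ and $p>0$ such that, for each $\varepsilon\in(0,1)$, we are given at most $\exp(c_0\varepsilon^{-p})$ pairs of functions $(l,h)$ with $\int(h-l)\,d\nu\le\varepsilon$, and every $\pi\in\Pi$ satisfies $l\le\pi\le h$ for one of them.

**Lemma 1 (Bounds on $\rho$).** *Let $L\ge1$.*

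1. *If $\Pi$ is finite and $H=\log(2|\Pi|)$, then $\rho(L)\le2\sqrt{H/L}+2H/L$.*
2. *If $\Pi$ is deterministic with Natarajan dimension $d\ge1$, then $\rho(L)\lesssim\sqrt{d\log K/L}+d\log K/L$.*
3. *Under Assumption 1 with $p\ne1$, $\rho(L)\lesssim L^{-1/\max(2,1+p)}$, with a constant that depends only on $(c_0,p)$.*

### 2.2 An efficient implementation

Computing the numbers $S_{t-1}(Z_t)$ takes $O(n^2)$ evaluations of stored logging policies. For a deterministic $\pi$, the weight $\beta_t$ is the indicator that $\pi$ chooses $A_t$ at $X_t$, times a number that does not depend on $\pi$. Algorithm 1 therefore needs only $1+\lfloor\log_2 n\rfloor$ calls to a weighted classification oracle.

## 3 Minimax rates and the price of adaptive logging

In this section $P$ is nonatomic and may be known to the learner. Learners may randomize and, except in Proposition 1, may return policies outside $\Pi$.

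**Definition 1 (Cube).** The class $\Pi$ contains a $(D,m)$-cube if there are disjoint sets $B_1,\dots,B_D$, each of probability $m/D$, with the following property. For every $\sigma\in\{0,1\}^D$, some $\pi_\sigma\in\Pi$ plays $\sigma_i$ on $B_i$ and plays $0$ outside $\bigcup_iB_i$.

**Theorem 3 (Lower bound).** *Suppose that $\Pi$ contains a $(D,m)$-cube. Let $0<\gamma\le m/5$, $M\ge2$ and $n\le MDm/(24\gamma^2)$. For every learner there are a reward law, a logger and $\pi\in\Pi$ such that*
$$E[V(\pi)-V(\hat\pi)]\ge\gamma/10,$$
*while almost surely $w_\pi\le M$ everywhere and $w_\pi\le2$ outside an exceptional set of contexts. One can arrange either of the following.*

1. *The logger is fixed, and the exceptional set has probability at most $m$.*
2. *The logger changes its policy once, adaptively, and the exceptional set has probability at most $2\gamma$.*

So one adaptive change lets the logger keep the same difficulty while confining the large weights to a set whose probability is of the order of the regret.

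Let $\mathcal R_n^{\rm ad}$ be the infimum over learners of the supremum of $E[V(\pi)-V(\hat\pi)]$. The supremum is over reward laws, loggers and $\pi\in\Pi$ with $C_q(\pi)\le C$ almost surely. Define $\mathcal R_n^{\rm fix}$ in the same way with fixed loggers.

**Assumption 2 (Richness).** There are $a>0$ and $j_0\ge0$ such that, for every integer $j\ge j_0$, $\Pi$ contains a $(D_j,2^{-j})$-cube with $D_j\ge a2^{jp}$.

**Theorem 4 (Minimax rates).** *Let $q\in(0,\infty]$ and $4\le C\le n$. The constants below depend only on $q$ and on the constants in Assumptions 1 and 2.*

1. *Let $\Pi$ be deterministic, have Natarajan dimension $d$ and contain a $(d,1)$-cube. For $n\ge Cd$,*
$$(Cd/n)^{\frac1{2+1/q}}\lesssim\mathcal R_n^{\rm ad}\lesssim(Cd\log K/n)^{\frac1{2+1/q}}.$$
*If in addition $|\Pi|=2^d$ and $q\ge1$, then $\mathcal R_n^{\rm fix}\asymp\sqrt{Cd/n}$.*

2. *Under Assumptions 1 and 2,*
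$$\mathcal R_n^{\rm ad}\asymp(C/n)^{\frac1{\max(2,\,1+p)+1/q}}\qquad\text{if }p\ne1,$$
$$\mathcal R_n^{\rm fix}\asymp(C/n)^{\frac1{\max(2,\,1+p+1/q)}}\qquad\text{if }p+1/q\ne1.$$

*The upper bounds do not need the cubes. Those on $\mathcal R_n^{\rm ad}$ are attained by $\hat\pi_M$.*

The adaptive logger in Theorem 3 uses knowledge of the rewards, which fixed loggers are also allowed to have. For the task of selecting a policy from $\Pi$, the slowdown occurs even for a public algorithm with no such knowledge.

**Proposition 1 (A known deterministic logger).** *Let $K=2$, let $\Pi$ consist of the two constant policies, and let $n\ge4096$. There is a deterministic logging algorithm, not depending on $Q$, under which both policies always satisfy $C_1(\pi)\le6$, and under which every learner with values in $\Pi$ has expected regret at least $n^{-1/3}/150$ for some $Q$.*

The proofs are in Appendices C and D.

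## 4 Examples of policy classes

Below we pass to countable dense subclasses that contain the relevant cubes.

### 4.1 Classes of finite Natarajan dimension

Suppose that at round $t$ the comparator's action has propensity at least $g_t$ at every context. Then $U_\pi(M)=0$ for $M\ge n/\sum_tg_t$. By Theorem 1 and Lemma 1, with probability at least $1-\delta$ the regret is at most a constant times
$$\sqrt{\frac{d\log K+\log(\log(en)/\delta)}{\sum_tg_t}}.$$
For $g_t=t^{-\alpha}$ with $0\le\alpha<1$, this gives the exponent $(\alpha-1)/2$ of Zhan et al. (2024) and Jin et al. (2025). Here the $g_t$ may be unknown, random and often zero.

Halfspaces in $\mathbb R^{d-1}$ have dimension $d$. They contain a $(d,1)$-cube when $P$ is uniform on small balls around the vertices of a simplex. For $q=1$, their minimax regret under adaptive logging is therefore of exact order $(Cd/n)^{1/3}$.

### 4.2 Smooth decision boundaries and smooth randomized policies

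Let $P$ be uniform on $[0,1]^{s+1}$. Consider the policies that play 1 when $x_{s+1}<g(x_1,\dots,x_s)$ and 0 otherwise, where $g$ ranges over a Hölder ball of order $\alpha$. Assumption 1 holds with $p=s/\alpha$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Placing $k^s$ disjoint smooth bumps of height of order $k^{-\alpha}$ gives Assumption 2. Theorem 4 thus gives both minimax rates.

Now let $K=2$ and let $\pi(\cdot,1)$ range over the $[0,1]$-valued functions in a Hölder ball of order $\alpha>s$ on $[0,1]^s$ that contains the constants 0 and 1. Assumption 1 holds with $p=s/\alpha<1$ for every $P$, and the class contains a $(1,1)$-cube. Appendix D then gives $\mathcal R_n^{\rm ad}\asymp(C/n)^{1/(2+1/q)}$ for every nonatomic $P$.

## 5 Conclusion

Coverage by the average logging policy suffices for agnostic policy learning, however the log was collected. FCW attains the minimax rate, which can be polynomially slower than the rate for fixed loggers with the same coverage.

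The method needs the stored logging policies, and not only the propensities of the chosen actions. We have not determined the logarithmic factors at the boundary exponents, nor whether the factor $\log K$ is needed. We also leave open whether Proposition 1 extends to learners that know the logging algorithm and may return a policy outside $\Pi$.

## Appendix A. Maximal inequalities

We write $\eta(f)$ for the sum of $f$ over the points of $\eta$, and $\mathbb G(f)=\eta(f)-\int f\,d\Lambda$. Given $L$ and a function $g\ge0$, let $f_g(z,y,u)=y\mathbf 1\{u\le Lg(z)\}$. Then $\mathbb G(f_\pi)=L\{V_L^\eta(\pi)-V(\pi)\}$. We set $\kappa=1-1/e$.

### A.1 Proof of Theorem 2

**Construction.** Define the slabs
$$\Omega_t=\{(z,y,u):S_{t-1}(z)<u\le S_t(z)\}\quad(t\le n),\qquad \Omega_{n+1}=\{(z,y,u):u>S_n(z)\}.$$
They partition the space. The slab $\Omega_t$ is determined by $F_{t-1}$, and $\Lambda(\Omega_t)=\int\mu_t\,d\nu=1$ for $t\le n$.

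Take independent random seeds $\zeta_1,\dots,\zeta_{n+1}$, independent of $F_n$. For $t\le n$, use $\zeta_t$ to draw, independently:

- a height $u_t$ uniform on $(S_{t-1}(Z_t),S_t(Z_t)]$, which defines the point $e_{t,1}=(Z_t,Y_t,u_t)$;
- further points $e_{t,2},e_{t,3},\dots$ with law $\Lambda|_{\Omega_t}$;
- a Poisson variable $N_t$ of mean 1.

Let $\eta_t$ consist of $e_{t,1},\dots,e_{t,N_t}$. Use $\zeta_{n+1}$ to draw a Poisson process $\eta_{n+1}$ of intensity $\Lambda|_{\Omega_{n+1}}$. Put $\eta=\sum_{t\le n+1}\eta_t$.

**The process $\eta$ is Poisson.** Let $G_t=F_t\vee\sigma(\zeta_1,\dots,\zeta_t)$. Given $G_{t-1}$, the point $e_{t,1}$ has law
$$\mu_t(z)\,\nu(dz)\,Q(dy\mid z)\,\frac{\mathbf 1_{\Omega_t}\,du}{\mu_t(z)}=\Lambda|_{\Omega_t}.$$
Hence for every $t\le n+1$, given $G_{t-1}$, the process $\eta_t$ is Poisson with intensity $\Lambda|_{\Omega_t}$. For nonrandom $f\ge0$ with $\int(1-e^{-f})\,d\Lambda<\infty$, it follows that
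$$E\Big[\exp\Big(-\eta_t(f)+\int_{\Omega_t}(1-e^{-f})\,d\Lambda\Big)\,\Big|\,G_{t-1}\Big]=1.$$
The product of these $n+1$ exponentials therefore has mean one. Since the slabs form a partition, the integrals add up to a nonrandom number, and
$$Ee^{-\eta(f)}=\exp\Big\{-\int(1-e^{-f})\,d\Lambda\Big\}.$$
This is the Laplace functional of a Poisson process of intensity $\Lambda$.

**The conditional expectation.** Averaging $f_\pi(e_{t,1})$ over $u_t$ gives $\beta_tY_t$. Also $\Pr(N_t\ge1)=\kappa$ and $E(N_t-1)_+=1-\kappa$. So for $t\le n$,
$$E[\eta_t(f_\pi)\mid F_n]-\int_{\Omega_t}f_\pi\,d\Lambda=\kappa\Big(\beta_tY_t-\int_{\Omega_t}f_\pi\,d\Lambda\Big).$$
For $t=n+1$ the left side is zero. Finally $\sum_{t\le n}\int_{\Omega_t}f_\pi\,d\Lambda=LV_L(\pi)$. Summing over $t$ gives $E[\mathbb G(f_\pi)\mid F_n]=\kappa L\{\widehat V_L(\pi)-V_L(\pi)\}$. ∎

### A.2 A deviation bound

**Lemma 2.** *Let $\Xi_L=\sup_{\pi\in\Pi}|\widehat V_L(\pi)-V_L(\pi)|$. Then $E\Xi_L\le\rho(L)/\kappa$, and for $x\ge1$,*
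$$\Pr\big(\Xi_L>4\rho(L)+9\sqrt{x/L}+108\,x/L\big)\le e^{-x}.$$

*Proof.* Let $W=\sup_\pi|\mathbb G(f_\pi)|$, so that $EW=L\rho(L)$. Theorem 2 gives $\kappa L\,\Xi_L\le E[W\mid F_n]$, which proves the first claim.

We use Corollary 2 of Reynaud-Bouret (2003), with its free parameter set to one. Consider a Poisson process with finite intensity, and countably many functions that are bounded by 1 and whose squares have integral at most $v$. The result states that the supremum $W$ of their absolute compensated sums satisfies
$$\Pr\big(W\ge2EW+\sqrt{12vx}+34x\big)\le e^{-x}\qquad(x>0).$$
Our functions are supported on $\{u\le L\}$, which has finite intensity, and we can take $v=L$.

Let $\psi(x)=2EW+\sqrt{12Lx}+34x$. Its derivative is decreasing, so by Jensen's inequality,
$$E\big(\kappa L\,\Xi_L-\psi(x)\big)_+\le E\big(W-\psi(x)\big)_+\le\int_x^\infty\psi'(s)e^{-s}\,ds\le\psi'(x)e^{-x}.$$
By Markov's inequality, $\kappa L\,\Xi_L\le\psi(x)+\psi'(x)$ with probability at least $1-e^{-x}$. For $x\ge1$ the right side is at most $2EW+3\sqrt{3Lx}+68x$. Divide by $\kappa L$. ∎

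### A.3 Chains of lower brackets

**Lemma 3.** *Under Assumption 1, let $H_j=c_02^{jp}/(1-2^{-p})$ and $J\ge1$. Each $\pi\in\Pi$ can be assigned functions $0=l_0\le l_1\le\dots\le l_J\le\pi\le h_J$ with*
$$\int(\pi-l_j)\,d\nu\le2^{-j},\qquad\int(h_J-l_J)\,d\nu\le2^{-J}.$$
*As $\pi$ varies, $(l_{j-1},l_j)$ takes at most $e^{H_j}$ values, and $(l_J,h_J)$ takes at most $e^{H_J}$ values.*

*Proof.* For each $i\le J$, choose a bracket of size $2^{-i}$ that contains $\pi$. Let $l_j$ be the maximum of zero and the first $j$ lower ends. Let $h_J$ be the last upper end. There are at most $\exp(c_0\sum_{i\le j}2^{ip})\le e^{H_j}$ choices of the first $j$ brackets. ∎

### A.4 Proof of Lemma 1

**Finite classes.** Suppose that $0\le f\le1$ and $\int f\,d\Lambda\le v$. For $|s|\le1$,
$$\log Ee^{s\mathbb G(f)}=\int(e^{sf}-1-sf)\,d\Lambda\le s^2v.$$
For $N$ such functions, it follows that
$$E\max_f|\mathbb G(f)|\le\inf_{0<s\le1}\Big\{\frac{\log 2N}s+sv\Big\}\le2\sqrt{v\log2N}+2\log2N.\tag{3}$$
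Taking $v=L$ proves the first claim.

**Natarajan classes.** On $\{u\le L\}$ we have $f_\pi=y\pi(z)$. Suppose that $N\ge2$ of these functions are pairwise more than $\varepsilon$ apart in $L_2$ of some probability measure, where $\varepsilon\le1$. The corresponding policies pairwise disagree with probability more than $\varepsilon^2$. By a union bound, some $k=\lceil2\varepsilon^{-2}\log N\rceil$ contexts distinguish all of them.

By Haussler and Long (1995), the class has at most $\sum_{i\le d}\binom kiK^{2i}$ restrictions to $k$ contexts. Therefore
$$N^{1/d}\le eK^2\max\{1,\,3\varepsilon^{-2}\log N^{1/d}\}.$$
Since $\log t\le\sqrt t$, we obtain $N\le(3K/\varepsilon)^{4d}$.

We now use Corollary 5.1 of Chernozhukov et al. (2014). Consider functions bounded by 1, with second moments at most $\sigma^2\le1$ and uniform $L_2$ covering numbers at most $(B/\varepsilon)^v$, where $B\ge e$ and $v\ge1$. The result states that the expected supremum of their absolute centered sums over $k$ i.i.d. points is at most a universal constant times
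$$\sqrt{vk\sigma^2\log(B/\sigma)}+v\log(B/\sigma).$$

The points of $\eta$ in $\{u\le L\}$ are i.i.d. given their number $N'$, which is Poisson with mean $LK$. Under their common law, $f_\pi$ has first and second moments at most $1/K$. Apply the cited bound given $N'$, with $\sigma^2=1/K$, $B=3K$ and $v=4d$, and average over $N'$. Replacing $N'$ by $LK$ in the centering costs at most $E|N'-LK|/K\le\sqrt L$. This gives $L\rho(L)\lesssim\sqrt{Ld\log K}+d\log K$.

**Bracketing entropy.** With the chain of Lemma 3, write
$$f_\pi=\sum_{j=1}^J(f_{l_j}-f_{l_{j-1}})+(f_\pi-f_{l_J}).$$
The $j$th link takes values in $[0,1]$ and has integral at most $L2^{1-j}$. The remainder lies between $0$ and $f_{h_J}-f_{l_J}$, whose integral is at most $L2^{-J}$. Whenever $0\le f\le f'$, we have $|\mathbb G(f)|\le|\mathbb G(f')|+\int f'\,d\Lambda$. Applying (3) at each level gives
$$\rho(L)\lesssim2^{-J}+\sum_{j=1}^J\Big(\sqrt{2^{j(p-1)}/L}+2^{jp}/L\Big).$$
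Take $2^J\asymp L^{1/(1+p)}$. The right side is of order $L^{-1/2}$ if $p<1$, and of order $L^{-1/(1+p)}$ if $p>1$. ∎

## Appendix B. Regret analysis of FCW

*Proof of Theorem 1.* We have $x_j\ge1$ and $\sum_je^{-x_j}\le\delta$. By Lemma 2, with probability at least $1-\delta$, $\Xi_{L_j}\le b_j$ for all $j$. On this event, (2) gives
$$V(\hat\pi)\ge\widehat V_{L_{\hat\jmath}}(\hat\pi)-b_{\hat\jmath}\ge\widehat V_{L_j}(\pi)-b_j-\frac1n\ge V(\pi)-U_\pi(2^j)-2b_j-\frac1n.$$
In the same way, $V(\hat\pi_M)\ge V(\pi)-U_\pi(M)-2\Xi_{n/M}-1/n$. Take expectations and use $2/\kappa\le4$. ∎

## Appendix C. Lower bounds

### C.1 Proof of Theorem 3

Set $\Delta=\gamma/m\le1/5$ and $k=\lceil2n/M\rceil\le n$. Since $24\gamma^2\le Dm$, the hypothesis on $n$ gives $k\le Dm/(8\gamma^2)$.

Draw $\sigma$ uniformly from $\{0,1\}^D$, and take $\pi_\sigma$ as the comparator. All rewards equal $1/2$, except those of action 1 on $\bigcup_iB_i$. It suffices to bound the average regret of a deterministic learner.

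**A testing bound.** Suppose that the only information on $\sigma_i$ consists of $k_i$ independent Bernoulli variables of mean $1/2+\Delta(\sigma_i-1/2)$. Suppose also that $k_i$ is independent of $\sigma$ and of these variables, with $Ek_i\le km/D$. Let $s_i$ be the posterior probability that $\sigma_i=1$.

Given $k_i$, the mean of $(s_i-1/2)_+$ is one quarter of the total variation distance between the two sample laws. Each observation contributes a Kullback–Leibler divergence of $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. By the inequalities of Pinsker and Jensen,
$$E(s_i-1/2)_+\le\tfrac14\Delta\sqrt{2km/D}\le\tfrac18.\tag{4}$$

**The fixed logger.** The logger plays 1 with probability $1/M$, and 0 otherwise. This gives the stated bounds on $w_{\pi_\sigma}$. On $B_i$, action 1 pays a Bernoulli reward of mean $1/2+\Delta(\sigma_i-1/2)$.

The expected number of plays of action 1 in $B_i$ is $nm/(MD)\le km/D$, so (4) applies. We have $EV(\pi_\sigma)=1/2+\gamma/4$, whereas
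$$EV(\hat\pi)\le\frac12+\sum_i\frac{m\Delta}D\,E(s_i-1/2)_+\le\frac12+\frac\gamma8.$$
This proves the first case.

**The adaptive logger.** Divide each $B_i$ into $N$ cells of equal probability. Mark each cell independently with probability $\Delta$. A marked cell in $B_i$ receives the label $\sigma_i$. An unmarked cell receives an independent fair label in $\{0,1\}$. On each cell, action 1 pays the label.

For the first $k$ rounds, the logger chooses between actions 0 and 1 by a fair coin. Call a cell *early* if it contains one of $X_1,\dots,X_k$. Let $\Gamma$ be the union of the marked cells that are not early. After round $k$, the logger plays 0 on $\Gamma$ and keeps using the fair coin elsewhere.

Outside $\Gamma$, both actions have average propensity $1/2$. On $\Gamma$, both have average propensity at least $k/(2n)\ge1/M$. So $\Gamma$ is the exceptional set.

**What the learner sees.** The log, including the logging policies, is a function of the following information $\mathcal I$:

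- all contexts and all of the logger's coins;
- the labels of the early cells;
- the marks of the cells that are not early;
- the labels of the visited cells that are neither early nor marked.

Condition on the first item, which is independent of $\sigma$, the marks and the labels. The last two items are then independent of $\sigma$ and of the early labels. Given $\sigma$, the early labels in $B_i$ are independent Bernoulli variables of mean $1/2+\Delta(\sigma_i-1/2)$, and their expected number is at most $km/D$. Hence (4) holds for $s_i=\Pr(\sigma_i=1\mid\mathcal I)$. Moreover, given the first item, $P(\Gamma\cap B_i)$ is independent of $s_i$ and has mean at most $\gamma/D$.

**The regret.** Given $\mathcal I$, the label of a cell in $\Gamma\cap B_i$ has mean $s_i$. An unvisited cell outside $\Gamma$ is unmarked, so its label has mean $1/2$. The visited cells have total probability at most $n/N$. Therefore
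$$EV(\hat\pi)\le\frac12+\frac nN+\sum_iE\big[P(\Gamma\cap B_i)(s_i-1/2)_+\big]\le\frac12+\frac nN+\frac\gamma8.$$
As before, $EV(\pi_\sigma)=1/2+\gamma/4$.

As $N\to\infty$, the probability that the marked cells have total mass above $2\gamma$ tends to zero. The regret is bounded by one. So for $N$ large, some realization of $\sigma$, the marks and the labels has marked mass at most $2\gamma$ and expected regret at least $\gamma/10$. This realization defines the required reward law and logger. ∎

### C.2 Proof of Proposition 1

Let $h=\lceil n^{1/3}\rceil$. Then $16\le h\le\frac{17}{16}n^{1/3}$ and $2h^2\le n/4$. Take sets $\Gamma_\theta$, for $1\le\theta\le2^{h-4}$, that are independent under $P$ and have probability $1/h$ each.

**The rewards.** Action 0 always pays $1/2+1/(4h)$. Under $Q_0$, action 1 pays a fair coin. Under $Q_\theta$, it pays 1 on $\Gamma_\theta$ and a fair coin elsewhere. Write $\pi_0,\pi_1$ for the constant policies. Then $\pi_0$ is better under $Q_0$, $\pi_1$ is better under each $Q_\theta$, and the wrong choice costs $1/(4h)$.

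**The logger.** It starts by playing action 1. Say that $\theta$ *fires* at time $t$ if $X_t$ is the $h$th context in $\Gamma_\theta$ and the rewards at these $h$ contexts all equal 1. The first phase ends at the first time in $[h^2/2,2h^2]$ at which an index fires. The logger selects the smallest such index $\theta$ and sets $\Gamma=\Gamma_\theta$. If no index fires in this window, the phase ends at time $2h^2$ with $\Gamma=\emptyset$. Afterwards, the logger alternates between $\pi_0$ and the policy that plays 1 exactly outside $\Gamma$.

Each of these two policies is used at least $n/4$ times. On $\Gamma$, action 1 has average propensity at least $h^2/(2n)$. Hence $C_1(\pi_0)\le4$ and $C_1(\pi_1)\le4+2n/h^3\le6$.

**The logger often selects the true index.** Let $E_\theta$ be the event that $\theta$ is selected. Under $Q_\theta$, consider an unending run of action 1, which the logger follows until its first phase ends.

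The firing time of $\theta$ is a sum of $h$ geometric variables, with total mean $h^2$ and variance at most $h^3$. By Chebyshev's inequality, it misses the window with probability at most $4/h\le1/4$. Any other index ever fires with probability $2^{-h}(1+1/h)^h\le e2^{-h}$. Therefore $\Pr_\theta(E_\theta)\ge1-1/4-e/16\ge1/2$.

**Change of measure.** On $E_\theta$, the whole log contains exactly $h$ plays of action 1 in $\Gamma_\theta$, all with reward 1. So $d\Pr_\theta/d\Pr_0=2^h$ on $E_\theta$. Let $\alpha$ be the learner's largest error probability over $Q_0$ and the $Q_\theta$. Since the $E_\theta$ are disjoint,
$$\alpha\ge{\Pr}_0(\hat\pi=\pi_1)\ge2^{-h}\sum_\theta{\Pr}_\theta(E_\theta,\ \hat\pi=\pi_1)\ge\frac1{16}\Big(\frac12-\alpha\Big).$$
Thus $\alpha\ge1/34$, and the expected regret is at least $1/(136h)\ge n^{-1/3}/150$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Upper bounds for adaptive loggers

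Let $\epsilon$ be the claimed upper rate. We may assume $\epsilon\le1$. Put $M=C\epsilon^{-1/q}$, so that $U_\pi(M)\le\epsilon$ by (1). In the first part of the theorem, $n/M=d\log K/\epsilon^2$. In the second, $n/M=\epsilon^{-\max(2,1+p)}$. In both cases Lemma 1 gives $\rho(n/M)\lesssim\epsilon$, and Theorem 1 concludes.

### D.2 Upper bounds for fixed loggers

We apply the logarithmic smoothing estimator of Sakhi et al. (2024) to each link of a chain, with a separate parameter at each level.

**One link.** For $g\ge0$ and $\lambda>0$, let
$$\xi_t=\frac{Y_t\,g(Z_t)}{\bar\mu(Z_t)},\qquad T_\lambda(g)=\frac1{n\lambda}\sum_{t=1}^n\log(1+\lambda\xi_t).$$
The $\xi_t$ are independent and $\sum_tE\xi_t\le nV(g)$. Hence $E\exp\{n\lambda(T_\lambda(g)-V(g))\}\le1$. By Jensen's inequality, over any family of at most $e^H$ functions,
$$E\max_g\{T_\lambda(g)-V(g)\}\le H/(n\lambda).\tag{5}$$
If $g\le\pi$, then $\xi_t\le w_\pi(Z_t)$. Since $\log(1+x)\ge x/(1+x)$,
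$$ET_\lambda(g)\ge\int\frac{gr}{1+\lambda w_\pi}\,d\nu\ge V(g)-\int g\min(1,\lambda w_\pi)\,d\nu.\tag{6}$$

For a finite class and $q\ge1$, maximize $T_\lambda$ over $\Pi$. By (5) and (6), the expected regret is at most $\lambda C+\log|\Pi|/(n\lambda)$. When $|\Pi|=2^d$, the best $\lambda$ gives $O(\sqrt{Cd/n})$.

**The whole chain.** Under Assumption 1, let $g_j^\pi=l_j-l_{j-1}$ be the links from Lemma 3. Let $\hat\pi$ maximize $\sum_{j\le J}T_{\lambda_j}(g_j^\pi)$, which takes finitely many values. The links of any policy sum to at most that policy, and they miss mass at most $2^{-J}$. So (5) and (6) give
$$E[V(\pi)-V(\hat\pi)]\le2^{-J}+\sum_{j=1}^J\Big\{\int g_j^\pi\min(1,\lambda_jw_\pi)\,d\nu+\frac{H_j}{n\lambda_j}\Big\}.$$
We have $g_j^\pi\le\pi$ and $\int g_j^\pi\,d\nu\le2^{1-j}$. There are two cases.

- If $q\ge1$, Hölder's inequality bounds the integral by $2\lambda_jC\,2^{-j(1-1/q)}$. With the best $\lambda_j$, the $j$th term is $O\big(\sqrt{C2^{j(p+1/q-1)}/n}\big)$.
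- If $q<1$, the inequality $\min(1,x)\le x^q$ bounds the integral by $(\lambda_jC)^q$. With the best $\lambda_j$, the $j$th term is $O\big((C2^{jp}/n)^{q/(1+q)}\big)$.

These choices of $\lambda_j$ do not depend on $\pi$. Take $2^{-J}\asymp(C/n)^{1/(1+p+1/q)}$. If $p+1/q>1$, the bounds increase geometrically in $j$ and the last is of order $2^{-J}$. If $p+1/q<1$, they decrease geometrically and the total is $O(\sqrt{C/n})$.

### D.3 Lower bounds

Let $\tau=1-2^{-q}$, $\epsilon\le1$ and $M=C\epsilon^{-1/q}$. Suppose that $w_\pi\le M$ everywhere, and that $w_\pi\le2$ outside a set of probability at most $\tau\epsilon$. For finite $q$, since $C\ge4$,
$$C_q(\pi)^q\le2^q+\tau C^q\le C^q.\tag{7}$$
For $q=\infty$ we have $M=C$, so again $C_q(\pi)\le C$. We apply Theorem 3 in three ways.

**The exponent $1/(2+1/q)$, for adaptive loggers.** Take a $(D,m)$-cube and an integer $1\le d\le D$ with $n\ge Cd$. Let $\epsilon=(Cd/n)^{1/(2+1/q)}$ and $\gamma=\tau m\epsilon/5$. Then
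$$n=Md/\epsilon^2\le MDm/(24\gamma^2),\qquad 2\gamma\le\tau\epsilon.$$
The second case of Theorem 3 and (7) give $\mathcal R_n^{\rm ad}\ge\gamma/10$. For the first part of Theorem 4, use $(D,m)=(d,1)$. For the second, use $d=1$ and the cube with $m=2^{-j_0}$.

**The exponent $1/2$, for fixed loggers.** With the same cubes, apply the first case of Theorem 3 with $M=C$ and $\gamma=m\sqrt{Cd/n}/5$. All weights are at most $C$, so $\mathcal R_n^{\rm fix}\ge\gamma/10$.

**The exponent $1/(1+p+1/q)$, for fixed loggers.** Let $\epsilon=(C/n)^{1/(1+p+1/q)}$ and $M=C\epsilon^{-1/q}$, so that $n=M\epsilon^{-1-p}$. Let $m$ be the largest power of two not exceeding $\tau2^{-j_0}\epsilon$. Assumption 2 gives a $(D,m)$-cube with $Dm\gtrsim\epsilon^{1-p}$. The first case of Theorem 3 therefore applies with $\gamma=c\epsilon$, for a small constant $c>0$, and (7) holds because $m\le\tau\epsilon$. Thus $\mathcal R_n^{\rm fix}\gtrsim\epsilon$.

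Since $\mathcal R_n^{\rm ad}\ge\mathcal R_n^{\rm fix}$, these three bounds match the upper bounds of Sections D.1 and D.2. ∎
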